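# Dual Scaled Extensions for No-Signaling Correlation: Two Provers Capture PSPACE, Three Capture EXP

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player games without chance, the von Stengel–Forges constraints on correlation plans can be unrolled into a chain of scaled extensions, which yields a fast regret minimizer. Private chance moves create cycles that defeat this construction. We show that in *every* two-player game, a polytope dual to these constraints is the projection of a linear-size chain of scaled extensions. This gives a regret minimizer with feasible, linear-time iterates. It also gives a linear optimization method whose iteration count is polynomial in the depth and polylogarithmic in the size of the game.

The same constraints define multi-round no-signaling strategies, and we determine the power of multi-round no-signaling interactive proofs for every constant number of provers. Two provers capture exactly PSPACE, which was previously known for one round. Three provers capture EXP, for which previous protocols needed polynomially many provers.

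## 1 Introduction

Von Stengel & Forges (2008) described correlation between two players by a small system of mass-conservation constraints. We call the resulting polytope $\mathcal V$. In games without chance it equals the polytope $\Xi$ of correlation plans. Farina et al. (2019) decomposed it, in that case, into *scaled extensions* and obtained a regret minimizer for computing extensive-form correlated equilibria (EFCE). Farina & Sandholm (2020) extended the decomposition to triangle-free games, and Farina et al. (2021b) designed regularizers for it. The decomposition fails as soon as each player privately observes an independent coin flip. In general games, optimizing over $\Xi$ is NP-hard, and exact descriptions are exponential in a parameter of the game (Zhang et al., 2022). There $\mathcal V$ serves as a relaxation and is handled by general linear programming (Farina et al., 2021a).

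The polytope $\mathcal V$ is also the strategy space of two *no-signaling* provers in a multi-round interactive proof. With one round, two such provers capture PSPACE (Ito et al., 2009; Ito, 2010). Gutoski (2010) extended the upper bound to competing two-prover teams, leaving open the cases of more rounds and more provers. Holden & Kalai (2020) proved a PSPACE bound for one-round proofs with $O(\sqrt{\log N})$ provers on inputs of length $N$, provided the error is small enough. With polynomially many provers, one round suffices for EXP (Kalai et al., 2014).

This paper handles the cycles by applying scaled extension to a different set: the adaptive ways of *questioning* the two players. This set is dual to $\mathcal V$ (Theorem 2). The duality gives a regret minimizer (Theorem 3) and a parallel optimization method (Theorem 4) in all two-player games. We then show that a third party changes the complexity of the problem. Let $\mathrm{MIP}^{\mathrm{ns}}(k)$ be the class of languages with $k$-prover no-signaling proofs of polynomially many rounds.

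**Theorem 1.** $\mathrm{MIP}^{\mathrm{ns}}(2)=\mathrm{PSPACE}$, *and* $\mathrm{MIP}^{\mathrm{ns}}(k)=\mathrm{EXP}$ *for every* $k\ge3$. *The three-prover protocol has nonadaptive questions, completeness $8/9$ and soundness $7/9$.*

Two limits should be kept in mind. With chance, $\mathcal V$ can be larger than $\Xi$, so our algorithms do not solve the NP-hard problem of finding an optimal EFCE. Also, honest provers may use no-signaling strategies, as in Ito (2010), whereas the honest provers of Kalai et al. (2014) are classical.

## 2 Preliminaries

We consider two-player perfect-recall games, with chance moves allowed. An information set $I$ has action set $A_I$. A *sequence* of Player $i$ is either $\varnothing$ or a pair $(I,a)$ with $I$ belonging to that player, and $\Sigma_i$ is the set of these sequences. The parent $\sigma(I)$ is the player's last sequence before $I$.

### 2.1 The von Stengel–Forges Polytope

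A pair of sequences is *relevant* if one of them is empty, or if some path from the root meets both information sets. By perfect recall, the set $R$ of relevant pairs is *closed*: a pair stays in $R$ when a component $(I,a)$ is replaced by $\sigma(I)$ or by $(I,a')$. Our results hold for every closed $R$, including $\Sigma_1\times\Sigma_2$.

Let $n=|R|\ge2$ and $s_0=(\varnothing,\varnothing)$. The *length* of a pair is the total number of actions on its two sequences, and $d$ is the maximum length.

A *query* at $s=(\sigma_1,\sigma_2)\in R$ is an information set $I$ of either player $i$ such that $\sigma(I)=\sigma_i$ and replacing $\sigma_i$ by $(I,a)$ gives a pair in $R$. We denote that pair by $sa$, and the set of queries at $s$ by $Q(s)$. A pair arises as $sa$ in at most two ways, so there are at most $2n$ triples $(s,I,a)$.

**Definition 1** (von Stengel & Forges, 2008).
$$\mathcal V=\Big\{\xi\in\mathbb R^R_{\ge0}:\ \xi[s_0]=1,\quad \sum_{a\in A_I}\xi[sa]=\xi[s]\ \ \forall s\in R,\ I\in Q(s)\Big\}.$$

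The polytope $\Xi\subseteq\mathcal V$ is the convex hull of products of pure sequence-form strategies. In particular, every coordinate has maximum exactly $1$ on $\mathcal V$.

### 2.2 No-Signaling Strategies and Interactive Proofs

Prover $i$ receives questions $x_{i,1},x_{i,2},\dots$ and returns answers $a_{i,1},a_{i,2},\dots$. Messages have fixed lengths and may be empty.

**Definition 2.** A *no-signaling strategy* assigns a distribution $P(\cdot\mid x)$ over complete answer arrays to every complete question array $x$. For every $i$ and $t\ge0$, the joint law of all answers other than $a_{i,>t}$ must not depend on $x_{i,>t}$.

This is the time-ordered no-signaling condition (see Arnon-Friedman & Ta-Shma, 2012). All separated provers satisfy it, whether classical or entangled.

Applying the condition to each prover shows that the law of any tuple of answer prefixes depends only on the corresponding question prefixes. For two provers, these prefix probabilities are exactly the points of $\mathcal V$. Here $R=\Sigma_1\times\Sigma_2$, information sets are a prover's histories ending in a question, and actions are answers.

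A randomized questioner may interleave the provers in any order that respects each prover's own order. Each answer is drawn conditionally on those already given. The conditional probabilities telescope, so in any order,
$$\Pr[\text{transcript }(x,a)]=P(a\mid x)\cdot\Pr[\text{the questioner asks }x\text{ when answered by }a].\tag{1}$$

The *value* of a verifier is its maximum acceptance probability over no-signaling strategies. A language is in $\mathrm{MIP}^{\mathrm{ns}}(k)$ if some probabilistic polynomial-time verifier with $k$ provers has value at least $c_1$ on members and at most $c_0$ on nonmembers. The thresholds must be efficiently computable, with $c_1-c_0$ at least inverse polynomial.

### 2.3 Regret Minimization and Scaled Extension

A regret minimizer for $\mathcal X$ outputs $\xi^t\in\mathcal X$ and then observes a utility vector $c^t$. Its regret after $T$ rounds is $\max_{\xi\in\mathcal X}\sum_{t\le T}\langle c^t,\xi-\xi^t\rangle$.

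For an affine $h\ge0$ on $\mathcal X$, the scaled extension of Farina et al. (2019) is
$$\mathcal X\triangleleft^h\mathcal Y=\{(x,y):x\in\mathcal X,\ y\in h(x)\mathcal Y\}.$$
We write $\Delta^R$ for the probability simplex on $R$. Linear-time bounds count arithmetic operations.

## 3 Wirings: A Chain of Scaled Extensions Dual to $\mathcal V$

### 3.1 Construction of the Set of Wirings

A *wiring* starts at $s_0$. At a pair $s$, it either stops or chooses a query $I$ and continues from every $sa$, $a\in A_I$.

Randomized wirings form a chain of scaled extensions. For each $s$, in order of increasing length, append the coordinates
$$\big(w[s],(\phi[s,I])_{I\in Q(s)}\big)\in h_s\,\Delta^{1+|Q(s)|}.$$
Here $h_{s_0}=1$, and otherwise $h_s$ is the sum of $\phi[s',I]$ over the triples with $s'a=s$. The chain has size $O(n)$. Let $\mathcal W$ be its projection onto $w$.

For $v\in\mathbb R^R_{\ge0}$, define bottom-up
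$$G_s(v)=\max\Big\{v[s],\ \max_{I\in Q(s)}\sum_{a\in A_I}G_{sa}(v)\Big\},\qquad G(v)=G_{s_0}(v).\tag{2}$$

**Lemma 1.** *We have $G(v)=\max_{w\in\mathcal W}\langle w,v\rangle$, and a maximizer can be found in time $O(n)$. Moreover, $\langle w,\xi\rangle=1$ for all $w\in\mathcal W$ and $\xi\in\mathcal V$. Hence $\mathcal W\subseteq[0,1]^R$.*

*Proof.* Every point of the chain satisfies
$$h_sG_s\ \ge\ w[s]v[s]+\sum_I\phi[s,I]\sum_aG_{sa}.$$
Summing over $s$ cancels all terms $h_sG_s$ with $s\ne s_0$ and gives $G(v)\ge\langle w,v\rangle$. Equality holds if each simplex is concentrated on a maximizer in (2).

With $\xi[s]$ in place of both $G_s$ and $v[s]$, every displayed inequality is an equality. This gives $\langle w,\xi\rangle=1$. Choosing $\xi$ with $\xi[s]=1$ shows that $w[s]\le1$. ∎

### 3.2 Example

Chance gives the players private bits $x$ and $y$, and they choose bits $a$ and $b$ with no further information. All pairs are relevant. This is the case that Farina et al. (2019, Section 4.2) identify as unfavorable.

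Let $v=1/2$ on the eight pairs with $a\oplus b=xy$, and $v=0$ elsewhere. After one player has answered, each query to the other has exactly one answer of positive value. Thus $G_s(v)=1/2$ at every pair of length one, and $G(v)=1$. By the next theorem, this calculation certifies that $v$ can be completed to a point of $\mathcal V$. That point is the box of Popescu & Rohrlich (1994), which lies outside $\Xi$.

### 3.3 A Linear-Time Completion Algorithm

**Theorem 2.** *For $v\ge0$, there is $\xi\in\mathcal V$ with $\xi\ge v$ if and only if $G(v)\le1$. Such a point, denoted $\mathrm{Complete}(v)$, can be computed in time $O(n)$.*

*Proof.* Necessity follows from Lemma 1. For sufficiency, we construct $\xi$ with $\xi[s]\ge G_s:=G_s(v)$ for all $s$. Set $\xi[s_0]=1$. Group the other pairs into blocks according to their information sets, and process the blocks by increasing length.

For a block $\{((I,a),\varnothing)\}_a$, assign each entry its value $G_s$. By (2), these values sum to at most $\xi[\sigma(I),\varnothing]$. Divide the remainder equally among the entries. Blocks $\{(\varnothing,(J,b))\}_b$ are symmetric.

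For a block $\{((I,a),(J,b))\}_{a,b}$, write $G_{ab}$ for its values in (2). Define the row and column deficits
$$\delta_a=\xi[(I,a),\sigma(J)]-\sum_bG_{ab},\qquad \delta'_b=\xi[\sigma(I),(J,b)]-\sum_aG_{ab}.$$
They are nonnegative by (2) and induction. The constraints established in earlier blocks give
$$\sum_a\delta_a=\xi[\sigma(I),\sigma(J)]-\sum_{a,b}G_{ab}=\sum_b\delta'_b=:S.$$
Set $\xi[(I,a),(J,b)]=G_{ab}+\delta_a\delta'_b/S$, omitting the second term if $S=0$. The block now has the required row and column sums.

The left-hand side of each conservation constraint lies within a single block, so all the constraints hold. Each block takes time proportional to its size. ∎

The rank-one correction is used for one round by Ito (2010), and for optimal transport by Altschuler et al. (2017). Short & Barrett (2010) proved the one-round duality between two-party boxes and wirings, and showed that it fails for three parties. Zhang et al. (2024) use decision DAGs that interleave queries in order to model deviations. Theorem 2 shows that the two-party corrections remain compatible across arbitrarily many rounds.

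### 3.4 Regret Minimizer for $\mathcal V$

Call $c$ *normalized* if $c\ge0$ and $\langle c,\xi\rangle\le1$ on $\mathcal V$. Expected payoffs with terminal utilities in $[0,1]$ have this form.

Any utility with $\|c\|_\infty\le B$ can be normalized. For each $s$, some wiring has $w[s]=1$, so the average $\bar w$ of these wirings satisfies $\bar w\ge1/n$. Then $(c+nB\bar w)/(2nB)$ is normalized, and by Lemma 1 the shift does not affect regret.

The following algorithm uses a single regret minimizer $\mathrm{RM}$ for $\Delta^R$. Its rescaling step is a gauge projection in the sense of Mhammedi (2022).

> **Algorithm 1.** In round $t$:
> 1. Obtain $v^t\in\Delta^R$ from $\mathrm{RM}$. Compute $G(v^t)>0$ and a maximizing wiring $w^t$.
> 2. Output $\xi^t=\mathrm{Complete}(v^t/G(v^t))$.
> 3. On observing $c^t$, set $\mu_t=\langle c^t,v^t\rangle/G(v^t)$ and pass $\hat c^t=c^t-\mu_tw^t$ to $\mathrm{RM}$.

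**Theorem 3.** *Let $M=\max_{\xi\in\mathcal V}\|\xi\|_1\le n$. Algorithm 1 outputs points of $\mathcal V$, using $O(n)$ time and one call to $\mathrm{RM}$ per round. For normalized utilities, its regret is at most $M$ times the positive part of the regret of $\mathrm{RM}$. With multiplicative weights as $\mathrm{RM}$, its regret is at most $\sqrt{8MT\ln n}$.*

The proof is in Appendix A. It follows that the self-play method of Farina et al. (2019) can be run over $\mathcal V$ in every two-player game. Where $\mathcal V=\Xi$, it converges to an EFCE. Elsewhere it solves the relaxation in which the mediator is told the information set $I$ and, at pair $s$, recommends $a$ with probability $\xi[sa]/\xi[s]$.

## 4 Optimizing over $\mathcal V$ in Few Passes

The bound in Theorem 3 grows with the dimension. For a fixed objective, this dependence can be made polylogarithmic. A *pass* is a bottom-up or top-down sweep over $R$ in which pairs of equal length are handled in parallel.

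**Theorem 4.** *Given $c\ge0$ and $\epsilon\in(0,1/3)$, one can compute $\xi\in\mathcal V$ with*
$$\langle c,\xi\rangle\ge(1-3\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\max_{\xi'\in\mathcal V}\langle c,\xi'\rangle,$$
*using $O(d^2\epsilon^{-2}\log^2(n/\epsilon))$ passes. Each pass takes $O(n)$ arithmetic operations, exponentials and logarithms.*

We may assume $\max_sc[s]=1$, so that $1\le\mathrm{OPT}\le n$. Raise every entry of $c$ to at least $\epsilon/n$. This changes the objective by at most $\epsilon$ on $\mathcal V$, so a $(1-2\epsilon)$-approximation for the new $c$ suffices.

With entrywise division, Theorem 2 gives
$$1/\mathrm{OPT}=\min_{q\in\Delta^R}G(q/c).\tag{3}$$
Indeed, completing $(q/c)/G(q/c)$ gives objective value at least $1/G(q/c)$. Conversely, an optimal $\xi$ gives the point $q[s]=c[s]\xi[s]/\mathrm{OPT}$, which attains (3).

We smooth (2) by replacing maxima with $p$-norms, where $p=\lceil(d+1)\ln n/\epsilon\rceil$:
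$$F_s(v)=\Big(v[s]^p+\sum_{I\in Q(s)}\Big(\sum_{a\in A_I}F_{sa}(v)\Big)^p\Big)^{1/p},\qquad f(q)=F_{s_0}(q/c).$$

> **Algorithm 2.** Let $K=p(d+1)$ and $\alpha=1/(32K)$. Start from the uniform $q\in\Delta^R$ and repeat:
> 1. Compute $g=\nabla f(q)/f(q)$ and $\hat g=\min\{g,2\}-1$.
> 2. Multiply each $q[s]$ by $e^{-\alpha\hat g[s]}$ and renormalize.
>
> Finally, return $\mathrm{Complete}\big((q/c)/G(q/c)\big)$.

The analysis, in Appendix B, adapts the truncated-gradient argument of Allen-Zhu & Orecchia (2015) for packing programs to the recursively defined norm $f$.

In an interactive proof, $n$ is exponential, but $d$ and $\log n$ are polynomial. Algorithm 2 can therefore be simulated in polynomial space. Appendix B also gives this simulation, which proves the first half of Theorem 1.

## 5 Three Provers Can Simulate a Refereed Game

For every $k$, the value of a verifier is given by a linear program of exponential size, so $\mathrm{MIP}^{\mathrm{ns}}(k)\subseteq\mathrm{EXP}$. Extra provers can be ignored. It remains to give a three-prover protocol for EXP.

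### 5.1 Refereed Games

In a *refereed game*, a polynomial-time referee draws private coins $r$ and privately questions two opponents, Yes and No, for $m$ rounds. In round $t$:

- Yes receives $X_t(r,a_{<t},b_{<t})$ and answers $a_t$.
- No receives $Y_t(r,a_{<t},b_{<t})$ and answers $b_t$.

The winner is a function of $(r,a,b)$.

**Theorem** (Feige & Kilian, 1997). *Every language in EXP has a refereed game in which Yes (on members) or No (on nonmembers) has a strategy that wins with probability at least $8/9$ against every opposing strategy.*

The constant can be obtained by sequential repetition. By padding, we take $r$ and all messages to be *blocks* of $\ell$ bits. By adding an initial round, we assume that $Y_1$ is always the all-ones block $\mathbf 1$.

The idea is to make the provers play Yes against a good strategy of No, although the verifier cannot compute that strategy. Questions are split into three shares, so any two provers see uniform questions whichever strategy is used. Tests on pairs then force the provers to report No's questions whenever No wins. Finally, one prover must replay the report block by block. The replay lets us bound No's winning probability by an event that the verifier can observe.

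### 5.2 The Protocol

The messages are as follows. Superscripts index provers.

| Stage | Provers | Questions | Answers |
|---|---|---|---|
| 0 (one round) | 3 | $\kappa$ | $\rho$ |
| 1 ($m$ rounds) | each $i$ | $x^i_t$ in round $t$ | $a^i_t$ |
| 2 (one round) | each $i$ | $\beta^i$; prover 2 also gets $\rho'$ | $H^1$, $H^2$, $e$ from provers 1, 2, 3 respectively, each with a certificate $(z^i,\gamma^i)$ |
| 3 ($m$ rounds) | 1 | $\hat\beta,\hat\kappa_1,\dots,\hat\kappa_{m-1}$, one per round | $\hat e_1,\dots,\hat e_m$ |

The strings $\rho,\rho'$ are single blocks, and $\kappa,\beta^i,\hat\beta,e$ have $m$ blocks. Define the *labels*
$$\lambda_t=(\beta^3,\kappa_{<t}),\qquad \hat\lambda_t=(\hat\beta,\hat\kappa_{<t}).$$
Each $H^i$ is a list of $m$ affine maps over $\mathbb F_2$, of which the $t$-th sends such a label to a block.

A transcript determines
$$r=\rho\oplus\rho',\qquad x=\bigoplus_ix^i,\qquad a=\bigoplus_ia^i,\qquad b=\kappa\oplus\bigoplus_i\beta^i.$$
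With $H=H^1\oplus H^2$, it also determines the *report* $y$ and the *replay* $\hat y$:
$$y_t=e_t\oplus H_t(\lambda_t),\qquad \hat y_t=\hat e_t\oplus H_t(\hat\lambda_t).$$
The certificates are meant to establish the following statement:
$$\text{if }x=X(r,a,b)\text{ and No wins }(r,a,b),\text{ then }y=Y(r,a,b).\tag{$*$}$$

Let $u_i$ consist of prover $i$'s messages in Stages 0–2, excluding the certificate. A polynomial-size circuit evaluates $(*)$ from $(u_1,u_2,u_3)$. Hence there is a vector $\Phi(u_1,u_2,u_3,z)$ of polynomials of degree at most two over $\mathbb F_2$ that vanishes exactly when $z$ lists the gate values and $(*)$ holds.

Substitute $z=z^1\oplus z^2\oplus z^3$. Every monomial involves at most two provers, so
$$\Phi=\Phi_{12}\oplus\Phi_{23}\oplus\Phi_{31},$$
where $\Phi_{ij}$ depends only on $(u_i,z^i,u_j,z^j)$.

*Test $ij$* checks that $\gamma^i\oplus\gamma^j=\Phi_{ij}$. Test $31$ also checks that $\hat e=e$. If all three tests pass, adding their equations gives $\Phi=0$, so $(*)$ holds. Certifying a shared computation through pairs of views is an idea of Ishai et al. (2007).

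**The verifier** chooses all questions in Stages 0–2 uniformly and independently. In Stage 3 it *copies*: $\hat\beta=\beta^3$ and $\hat\kappa_t=\kappa_t$. It accepts if all three tests pass and $\hat y_1\ne\mathbf 1$.

**Proposition 1.** *If No can guarantee to win with probability $8/9$, the verifier has value at most $7/9$.*

**Proposition 2.** *If Yes can guarantee to win with probability $8/9$, the verifier has value at least $8/9$.*

These are proved in Appendices C and D. They complete the proof of Theorem 1.

## 6 Conclusions

Cycles defeat the known decomposition of the von Stengel–Forges polytope, but its dual has a scaled-extension description in every two-player game. This suffices for linear-time regret minimization, and for optimization in a number of passes polynomial in depth and polylogarithmic in size. For three parties, a comparable parallel algorithm would imply $\mathrm{PSPACE}=\mathrm{EXP}$, even at constant accuracy.

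We have not evaluated the algorithms experimentally. We also leave open whether three provers suffice for EXP when the honest provers must be classical.

## References

- Allen-Zhu, Z. and Orecchia, L. Using optimization to break the epsilon barrier. *SODA*, 2015.
- Altschuler, J., Weed, J., and Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- Arnon-Friedman, R. and Ta-Shma, A. Limits of privacy amplification against nonsignaling memory attacks. *Physical Review A*, 86, 2012.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.
- Farina, G. and Sandholm, T. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. *NeurIPS*, 2020.
- Farina, G., Ling, C. K., Fang, F., and Sandholm, T. Efficient regret minimization algorithm for extensive-form correlated equilibrium. *NeurIPS*, 2019.
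- Farina, G., Celli, A., Gatti, N., and Sandholm, T. Connecting optimal ex-ante collusion in teams to extensive-form correlation. *ICML*, 2021a.
- Farina, G., Kroer, C., and Sandholm, T. Better regularization for sequential decision spaces. *EC*, 2021b.
- Feige, U. and Kilian, J. Making games short. *STOC*, 1997.
- Gutoski, G. Interactive proofs with competing teams of no-signaling provers. arXiv:1012.0821, 2010.
- Holden, D. and Kalai, Y. T. Non-signaling proofs with $O(\sqrt{\log n})$ provers are in PSPACE. *STOC*, 2020.
- Ishai, Y., Kushilevitz, E., Ostrovsky, R., and Sahai, A. Zero-knowledge from secure multiparty computation. *STOC*, 2007.
- Ito, T. Polynomial-space approximation of no-signaling provers. *ICALP*, 2010.
- Ito, T., Kobayashi, H., and Matsumoto, K. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. *CCC*, 2009.
- Kalai, Y. T., Raz, R., and Rothblum, R. D. How to delegate computations: the power of no-signaling proofs. *STOC*, 2014.
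- Mhammedi, Z. Efficient projection-free online convex optimization with membership oracle. *COLT*, 2022.
- Popescu, S. and Rohrlich, D. Quantum nonlocality as an axiom. *Foundations of Physics*, 24, 1994.
- Shamir, A. IP = PSPACE. *Journal of the ACM*, 39, 1992.
- Short, A. J. and Barrett, J. Strong nonlocality: a trade-off between states and measurements. *New Journal of Physics*, 12, 2010.
- von Stengel, B. and Forges, F. Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research*, 33, 2008.
- Zhang, B. H., Farina, G., Celli, A., and Sandholm, T. Optimal correlated equilibria in general-sum extensive-form games. *EC*, 2022.
- Zhang, B. H., Anagnostides, I., Farina, G., and Sandholm, T. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*, 2024.

## A Proof of Theorem 3

Feasibility and running time follow from Lemma 1 and Theorem 2.

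Since $c^t\ge0$ and $\xi^t\ge v^t/G(v^t)$, we have $0\le\mu_t\le\langle c^t,\xi^t\rangle\le1$. Both $c^t$ and $w^t$ lie in $[0,1]^R$, so $\hat c^t\in[-1,1]^R$.

By construction, $\langle\hat c^t,v^t\rangle=0$. The regret of $\mathrm{RM}$ is therefore $\max_s\sum_t\hat c^t[s]$. For every $\xi\in\mathcal V$, Lemma 1 gives
$$\langle c^t,\xi-\xi^t\rangle\le\langle c^t,\xi\rangle-\mu_t=\langle\hat c^t,\xi\rangle.$$
Summing over $t$ proves the first regret bound.

For the second, start from the uniform $v^1$ and use the update $v^{t+1}[s]=v^t[s](1+\eta\hat c^t[s])$ with $\eta\le1/2$ (Cesa-Bianchi et al., 2007). The iterates stay in $\Delta^R$ because $\langle\hat c^t,v^t\rangle=0$. From $v^{T+1}[s]\le1$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\ln n\ge\eta\sum_t\hat c^t[s]-\eta^2\sum_t\hat c^t[s]^2.$$
Multiply by $\xi[s]$ and sum over $s$. Since $\sum_s\xi[s]\hat c^t[s]^2\le\langle c^t+w^t,\xi\rangle\le2$, the regret is at most $M\ln n/\eta+2\eta T$.

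Take $\eta=\min\{1/2,\sqrt{M\ln n/(2T)}\}$. If the square root exceeds $1/2$, the claim follows instead from the trivial regret bound $T$. ∎

## B Analysis of Algorithm 2

### B.1 Proof of Theorem 4

The function $f$ is convex, monotone, homogeneous of degree one, and smooth on the positive orthant. Each $p$-norm has at most $n$ arguments and there are $d+1$ levels, so
$$G(q/c)\le f(q)\le e^\epsilon G(q/c).\tag{4}$$

**Lemma 2.** *For positive $q,q'$ and any $z$,*
$$\|\ln\nabla f(q)-\ln\nabla f(q')\|_\infty\le2K\|\ln q-\ln q'\|_\infty,$$
$$z^\top\nabla^2f(q)\,z\le2K\sum_s\frac{\nabla_sf(q)}{q[s]}\,z[s]^2.$$

*Proof.* By the chain rule, $c[s]\nabla_sf$ is a sum over paths from $s_0$ to $s$. Each path contributes a product of at most $d+1$ factors $(u/F_{s'})^{p-1}$, where $u$ is one of the arguments of the $p$-norm at $s'$.

Both $u$ and $F_{s'}$ are monotone and homogeneous of degree one in $q$. If every coordinate of $q$ changes by a factor within $e^{\pm\tau}$, each product therefore changes by a factor within $e^{\pm2K\tau}$. This proves the first inequality.

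Differentiating the first inequality gives $\sum_{s'}|\nabla^2_{ss'}f|\,q[s']\le2K\nabla_sf$. The second follows from the symmetry of the Hessian and
$$2|z[s]z[s']|\le z[s]^2\frac{q[s']}{q[s]}+z[s']^2\frac{q[s]}{q[s']}.\qquad∎$$

Consider one iteration, from $q$ to $q^+=qe^{-\alpha\hat g}/Z$. Write $\mathbb E$ for the average over $s\sim q$, so that $Z=\mathbb Ee^{-\alpha\hat g}$. Euler's identity gives $\mathbb Eg=1$.

Put $\mathcal E=\mathbb E[(g-1)\hat g]\ge0$. Considering the cases $g\le2$ and $g>2$ separately shows that
$$\mathbb E\hat g^2\le\mathcal E,\qquad \mathbb E[g\hat g^2]\le2\mathcal E,\qquad -\mathbb E\hat g=\mathbb E(g-2)_+\le\mathcal E.\tag{5}$$

**Decrease of $f$.** Let $z=q(e^{-\alpha\hat g}-1)$. Entrywise,
$$z\le q(-\alpha\hat g+\alpha^2\hat g^2),\qquad |z|\le e^\alpha\alpha q|\hat g|.$$
Along the segment from $q$ to $q+z$, the weights $\nabla_sf/q[s]$ in Lemma 2 grow by a factor of at most $e^{(2K+1)\alpha}$. Since $e^{(2K+3)\alpha}\le2$, Taylor's theorem and (5) give
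$$\frac{f(q+z)}{f(q)}\le1-\alpha\mathbb E[g\hat g]+(2K+1)\alpha^2\mathbb E[g\hat g^2]\le1-\alpha\mathbb E[g\hat g]+6K\alpha^2\mathcal E.$$
Jensen's inequality gives $\ln Z\ge-\alpha\mathbb E\hat g$. As $f(q^+)=f(q+z)/Z$,
$$\ln f(q^+)-\ln f(q)\le-\alpha\mathcal E+6K\alpha^2\mathcal E\le-\alpha\mathcal E/2.\tag{6}$$

**Distance to an optimum.** Let $q^*$ minimize $f$ on $\Delta^R$, with value $f^*$. Convexity and homogeneity give $\langle\nabla f(q),q^*\rangle\le f^*$. Since $\hat g\le g-1$, it follows that $\langle\hat g,q^*\rangle\le f^*/f(q)-1$.

By (5), $\ln Z\le-\alpha\mathbb E\hat g+\alpha^2\mathbb E\hat g^2\le2\alpha\mathcal E$. Therefore
$$\mathrm{KL}(q^*\|q^+)-\mathrm{KL}(q^*\|q)=\alpha\langle\hat g,q^*\rangle+\ln Z\le-\alpha\Big(1-\frac{f^*}{f(q)}\Big)+2\alpha\mathcal E.\tag{7}$$

**Number of iterations.** By (6) and (7), the nonnegative potential
$$\Psi(q)=\mathrm{KL}(q^*\|q)+4\ln\big(f(q)/f^*\big)$$
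decreases by at least $\alpha(1-f^*/f(q))$ in each iteration.

Initially $q/c\le1/\epsilon$, so $f(q)\le e^\epsilon n/\epsilon$. Also $f^*\ge1/n$ by (3) and (4). The initial potential is thus $\Psi_0=O(\log(n/\epsilon))$.

By (6), $f$ never increases. After any $T\ge\Psi_0/(\alpha\epsilon)$ iterations we therefore have $f^*/f(q)\ge1-\epsilon$, and
$$\mathrm{OPT}\ge\frac1{G(q/c)}\ge\frac1{f(q)}\ge(1-\epsilon)e^{-\epsilon}\,\mathrm{OPT}\ge(1-2\epsilon)\,\mathrm{OPT}.\tag{8}$$
We can take $T=O(d^2\epsilon^{-2}\log^2(n/\epsilon))$. Each iteration uses one pass to evaluate $f$, one to compute its gradient, and a constant number to update $q$. ∎

### B.2 Proof that $\mathrm{MIP}^{\mathrm{ns}}(2)=\mathrm{PSPACE}$

The marginal of one no-signaling prover is an ordinary randomized strategy. Hence $\mathrm{IP}=\mathrm{PSPACE}$ (Shamir, 1992) gives one inclusion.

For the other, fix a verifier and an input. For each complete transcript $s=(x,a)$, let $c[s]$ be the probability that the verifier, when answered by $a$, asks $x$ and accepts. Set $c=0$ on all other pairs. Each entry, and the maximum entry, is computable in polynomial space. If $c=0$, reject.

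By (1), the verifier's value is $\max_{\xi\in\mathcal V}\langle c,\xi\rangle\le1$. Choose $\epsilon$ to be a small constant multiple of the gap $c_1-c_0$. By (8), it suffices to compute $\ln f$ at the last iterate to within $\epsilon$. The quantities $d,\log n,p,T$ are all polynomial in the input length.

We store positive quantities by their logarithms. By Lemma 2, $\ln g$ is $(2K+1)$-Lipschitz in $\ln q$ in the maximum norm. Thus $\alpha\hat g$ is $1$-Lipschitz, and a whole iteration is $4$-Lipschitz. Since $\ln f$ is $1$-Lipschitz, an error of $\epsilon4^{-T-1}$ per iteration is tolerable.

An iteration consists of $O(d)$ layers of affine maps, log-sum-exp operations, and the map $z\mapsto\min\{e^z,2\}$. Each layer is $O(p)$-Lipschitz, and all stored values have polynomial magnitude. Polynomially many bits of precision therefore suffice.

Each stored number can be computed in polynomial space by reading numbers from earlier layers one at a time. Recompute those numbers recursively whenever they are needed. The recursion has depth $O(dT)$, so the total space is polynomial. ∎

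## C Proof of Proposition 1

Fix a no-signaling strategy $P$, and let $\theta$ be its rejection probability.

Stages 0 and 1 of $P$ define a randomized strategy for Yes. It asks a uniform $\kappa$, splits each of the referee's questions into three uniform shares, and returns the XOR of the three answers. By hypothesis, some pure strategy $\nu$ of No beats this strategy with probability at least $8/9$. We write $b=\nu(y)$ to mean $b_t=\nu_t(y_{\le t})$ for all $t$.

Consider the complete transcripts in which Stage 3 copies and $x=X(r,a,b)$. Among them, define
$$\mathcal A=\{b=\nu(Y(r,a,b))\},\qquad \mathcal B=\{b=\nu(\hat y)\}.$$
Give each transcript the weight
$$\mu=2^{-(5m+1)\ell}\,P(\text{answers}\mid\text{questions}).$$

We describe several questioners. Each chooses $5m+1$ question blocks uniformly, and the remaining blocks are then forced, in order, by the equations defining $\mathcal A$ or $\mathcal B$. By (1), its transcript has law $\mu$ restricted to that set.

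**No usually wins in $\mathcal A$.** Choose $\kappa,\rho',x^1,x^2,\beta^1,\beta^2$ uniformly and run the stages in order. After Stage 0, compute $r=\rho\oplus\rho'$. In Stage 1, simulate the referee against $\nu$, choosing $x^3_t$ so that $x_t=X_t$. Then choose $\beta^3$ so that $b$ equals the simulated answers of No, and copy in Stage 3.

This generates $\mu|_{\mathcal A}$. The provers do not receive $\rho'$ before Stage 2, and $r$ is uniform and independent of $(\kappa,\rho)$. Stage 1 is therefore a correct play of the above Yes strategy against $\nu$. Hence
$$\mu(\mathcal A\cap\{\text{No wins}\})\ge8/9.\tag{9}$$

**The tests usually pass in $\mathcal A$.** Fix a test $ij$, and let $k$ be the third prover.

First question provers $i$ and $j$ through Stage 2, using uniform questions. For test $31$, also run Stage 3 by copying. This part of the transcript determines the outcome of the test, and it has the same law as under the verifier.

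Next choose uniformly whichever of $\kappa,\rho'$ has not yet been chosen, and question prover $k$. After Stage 0, $r$ is known. Before round $t$ of Stage 1, so are $a_{<t}$ and the simulated answers $b_{<t}$. We can therefore choose $x^k_t$, and later $\beta^k$, as $\mathcal A$ requires. Finish Stage 3 by copying if it has not yet been run.

This also generates $\mu|_{\mathcal A}$, so
$$\mu(\mathcal A\cap\{\text{test }ij\text{ fails}\})\le\theta.\tag{10}$$

**The replay rarely starts with $\mathbf 1$ in $\mathcal B$.** Question provers 1 and 2 through Stage 2 with uniform questions, and then send a uniform $\hat\beta$. This determines $\hat y_1$, with the same law as under the verifier.

Continue Stage 3 adaptively. After decoding $\hat y_t$, set
$$b_t=\nu_t(\hat y_{\le t}),\qquad \kappa_t=b_t\oplus\beta^1_t\oplus\beta^2_t\oplus\hat\beta_t,$$
and send $\hat\kappa_t=\kappa_t$ if $t<m$.

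Only then question prover 3. Send $\kappa$, receive $\rho$, choose each $x^3_t$ so that $x_t=X_t(r,a_{<t},b_{<t})$, and send $\beta^3=\hat\beta$.

This generates $\mu|_{\mathcal B}$, so
$$\mu(\mathcal B\cap\{\hat y_1=\mathbf 1\})\le\theta.\tag{11}$$

**Comparison.** Take a transcript of $\mathcal A$ in which No wins and all tests pass. By $(*)$, it has $y=Y(r,a,b)$. Copying and $\hat e=e$ give $\hat y=y$. The transcript therefore lies in $\mathcal B$ and has $\hat y_1=\mathbf 1$.

By (9)–(11), $8/9-3\theta\le\theta$. Thus $\theta\ge2/9$. ∎

## D Proof of Proposition 2

### D.1 A Dominating Distribution of Reports

Let $\pi$ be a random pure strategy of Yes that loses with probability at most $1/9$ against every opponent. Let $r$ be uniform and independent of $\pi$. For a fixed answer string $b$ of No, define
$$\omega(y,b)=\Pr_{r,\pi}[\text{No, answering }b\text{, receives the questions }y\text{ and wins}].$$
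A pure strategy $\nu$ wins with probability $\sum_y\omega(y,\nu(y))$. Hence
$$\sum_{y_1}\max_{b_1}\cdots\sum_{y_m}\max_{b_m}9\,\omega(y,b)\le1.$$

The left-hand side is $G(9\omega)$ for a single party that alternately outputs $y_t$ and receives $b_t$, the other party being trivial. By Theorem 2, this party has a strategy whose probabilities dominate $9\omega$.

Use that strategy with probability $1/9$, and otherwise output only zeros. This gives distributions $D(y\mid b)$ such that:

- $D(y\mid b)\ge\omega(y,b)$;
- the law of $y_{\le t}$ depends only on $b_{<t}$;
- $y_1=\mathbf 1$ with probability at most $1/9$.

Given $(r,\pi)$, draw a report $\Gamma(b)$ for every $b$ as follows. If $b$ wins for No, let $\Gamma(b)$ be her actual questions. Otherwise, draw it with probabilities proportional to $D(\cdot\mid b)-\omega(\cdot,b)$. For every fixed $b$, the unconditional law of $\Gamma(b)$ is $D(\cdot\mid b)$.

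### D.2 The Strategy

We define the answers for an arbitrary question array, including arrays in which Stage 3 does not copy. Draw $(r,\pi,\Gamma)$ as above. All further randomness is fresh.

**Stage 0.** Set $\rho=r\oplus\rho'$.

**Stage 1.** Split $a_t=\pi_t(x_{\le t})$ into three uniform shares.

**Stage 2.** Choose $H^1,H^2$ uniformly. Set $y=\Gamma(b)$ and $e_t=y_t\oplus H_t(\lambda_t)$.

If $x=X(r,a,b)$, then $a$ is the play of $\pi$ against $b$. So $(*)$ always holds, by the definition of $\Gamma$.

Split the gate values into uniform shares $z^i$. Choose $\gamma^1$ uniformly, and set $\gamma^2=\gamma^1\oplus\Phi_{12}$ and $\gamma^3=\gamma^2\oplus\Phi_{23}$. Since $\Phi=0$, all three certificate equations hold.

**Stage 3.** Put
$$b^\circ=\kappa\oplus\beta^1\oplus\beta^2\oplus\hat\beta,\qquad \hat b_t=\hat\kappa_t\oplus\beta^1_t\oplus\beta^2_t\oplus\hat\beta_t\quad(t<m).$$
If $\hat\kappa_{<t}=\kappa_{<t}$, set $\hat y_t=\Gamma(b^\circ)_t$. Otherwise, draw $\hat y_t$ from $D$ conditionally on $\hat y_{<t}$ and $\hat b_{<t}$. Answer $\hat e_t=\hat y_t\oplus H_t(\hat\lambda_t)$.

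The replay has two properties.

**(a)** If $\hat\lambda_t=\lambda_t$, then $b^\circ=b$, so $\hat y_t=y_t$ and $\hat e_t=e_t$.

**(b)** For every $\kappa$, the law of $\hat y$ is $D(\cdot\mid\hat b)$, which does not involve a last block of $\hat b$. Indeed, $\hat y_t$ follows $\Gamma(b^\circ)$ exactly as long as $\hat b_{<t}=b^\circ_{<t}$, and afterwards it follows the conditionals of $D$.

Under the verifier's questions, all tests pass by (a), and $\Pr[\hat y_1=\mathbf 1]\le1/9$ by (b). The acceptance probability is at least $8/9$.

### D.3 The Strategy Is No-Signaling

Fix all questions, and omit the answers of one prover after some round. We must show that the law of the retained answers does not depend on that prover's omitted questions.

If only Stage 3 answers are omitted, this is immediate, because a Stage 3 question affects only the answers from its own round onward. In every other nontrivial case, the prover's Stage 2 answer is omitted. Two simplifications then apply.

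- Conditionally on all non-certificate answers, the two retained certificates are uniform subject to their own equation. That equation involves only the messages of those two provers, so the certificates can be disregarded.
- In an omitted round of Stage 1, the two retained shares are uniform and independent of the other non-certificate answers. In a retained round, the three shares depend only on $\pi$, retained questions and fresh randomness.

It remains to consider $\rho$, the maps $H^i$, and $e,\hat e$, jointly with the retained Stage 1 answers.

**Prover 1 is cut before Stage 2.** The answers $H^1$ and $\hat e$ are omitted. Since $H^1$ is uniform, $(H^2,e)$ is uniform and independent of $(r,\pi,\Gamma)$. The block $\rho$ is uniform and independent of $\pi$. No omitted question affects this law.

**Prover 2 is cut before Stage 2.** The list $H$ is uniform and independent of $(H^1,r,\pi,y,\hat y)$. A uniform affine map takes independent uniform values at two distinct points. Thus, independently for each $t$, the blocks $e_t,\hat e_t$ are independent and uniform when $\lambda_t\ne\hat\lambda_t$. When the labels agree, the blocks are equal and uniform by (a).

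This law depends only on the questions of provers 1 and 3, even conditionally on $(r,\pi)$. Consequently, $\rho=r\oplus\rho'$ is uniform and independent of the other non-certificate answers, whatever $\rho'$ is.

**Prover 3 is cut after Stage 0 and before Stage 2.** The omitted questions are $\beta^3$ and a suffix of $x^3$, and the answer $e$ is omitted. None of $\rho,H^1,H^2,\hat e$ uses those questions in its definition.

**Prover 3 is omitted entirely.** Now $\rho$ and $e$ are omitted, and all retained Stage 1 shares are independent and uniform. The answer $\hat e$ is a function of $H^1,H^2,\hat y$ and prover 1's questions. The replay $\hat y$ is independent of $H^1,H^2$, and by (b) it has law $D(\cdot\mid\hat b)$. The string $\hat b$ involves only the questions of provers 1 and 2.

This verifies Definition 2 in every case. ∎
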